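# The Sparse Belief State Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. proved that a Belief State Transformer learns a belief state if it predicts perfectly on all $\Theta(T^2)$ prefix–suffix pairs of a length-$T$ sequence. We weaken both parts of this hypothesis. For a source of order $r$, such as any $r$-state hidden Markov model, $2r-2$ explicit pairs per prefix suffice, and none of them can be dropped. For imperfect models, $\mathrm{poly}(r,\log(T/\alpha))/\sqrt\alpha$ pairs per prefix, drawn once without seeing the data, measure the information missing from every encoder up to a small relative error and $\alpha$ nats. The exponent of $\alpha$ is optimal. A one-sided guarantee holds for every distribution, with an added term for its distance from order $r$. No result assumes mixing, stationarity or observability.

## 1 Introduction

A transformer can predict the next token perfectly while its final hidden vector omits most of what the past says about the future. The Belief State Transformer (BST) of Hu et al. (2025) repairs this by pairing each prefix with each later suffix and predicting the tokens at the two ends of the gap. Their main theorem states that the forward encoding of an ideal BST is a belief state, meaning that it determines the law of the whole continuation. The hypothesis asks for zero error on quadratically many pairs. Which of these pairs are needed, and what do they guarantee when the error is not zero?

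Section 2 defines a BST that is trained on a fixed, small set of pairs. Its networks are unchanged, and nothing is asked of its predictions on the other pairs.

Section 3.1 treats ideal models. For a source of order $r$, each prefix needs only its $r-1$ shortest and $r-1$ longest gaps. Every source has some finite order, so this result contains the theorem of Hu et al.

Section 3.2 treats arbitrary models. At a fixed order and accuracy, a set of $T\,\mathrm{polylog}\,T$ pairs measures how far every encoder is from a belief state. The main new ingredient is that a token at distance $\ell$ from both ends of the continuation can account for only about $\mathrm{poly}(r)/\ell$ of the distance between two beliefs. We then extend the guarantee to all distributions.

Section 3.3 gives lower bounds. The set of pairs for ideal models is the unique minimal one, the exponent of the accuracy is optimal, and logarithmic growth in $T$ cannot be avoided.

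## 2 The Sparse Belief State Transformer

We first recall the networks and define the sparse objective. We then describe how its pairs are chosen.

### 2.1 Architecture and Objective

A *source* is a distribution on sequences $x_{1:T}$ over a finite vocabulary $V$ with $|V|\ge2$. Fix a cut $1\le t<T$, and write
$$X=x_{1:t},\qquad Y=Y_{1:n}=x_{t+1:T},\qquad n=T-t .$$
All statements refer to this cut and can be applied to each cut in turn. Logarithms are natural.

A BST has a forward encoder $\mathsf F$, a backward encoder $\mathsf B$, a Next head and a Prev head $\mathsf T_p$. At *offset* $j\in\{1,\dots,n\}$, the Prev head predicts $Y_j$ from $\mathsf F(X)$ and $\mathsf B(Y_{j+1:n})$. Its excess loss is
$$e_j=\mathbb E\log\frac{\Pr(Y_j\mid X,Y_{j+1:n})}{\mathsf T_p\big(Y_j\mid \mathsf F(X),\mathsf B(Y_{j+1:n})\big)}\ \ge\ 0 .$$
The head is ideal at offset $j$, on all supported inputs, exactly when $e_j=0$. Our guarantees do not use the Next head.

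A *schedule* is a set $S$ of offsets with positive weights $\omega_j$. The sparse objective is the weighted sum of the Prev losses over $S$, and its excess is
$$\mathcal E_S=\sum_{j\in S}\omega_je_j .$$

### 2.2 Choosing the Schedule

Let $\ell_j=\min(j,\,n+1-j)$ be the distance from offset $j$ to the nearer end of the continuation. The *random schedule of rate $m\ge 1$* includes each offset independently, with probability and weight
$$\pi_j=\min(1,\,m/\ell_j),\qquad \omega_j=1/\pi_j .$$
Its expected size is at most $2m(1+\log n)$. It is drawn once and then held fixed.

Hu et al. instead speed up training by drawing fresh pairs at every iteration. That leaves their population objective unchanged, so their guarantee still requires a head that fits every pair.

## 3 Sparse Belief State Transformer Analysis

We begin with two definitions. For a supported prefix $x$, let $P_x$ be the law of $Y$ given $X=x$.

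**Definition 1 (Belief state).** The encoding $\mathsf F(X)$ is a *belief state* if there is one randomized function $g$ such that $g(\mathsf F(x))$ has law $P_x$ for every supported $x$. The *belief defect* of $\mathsf F$ is the conditional mutual information
$$\Delta=I(X;Y\mid \mathsf F(X))=\mathbb E\,\mathrm{KL}\big(P_X\,\big\|\,\Pr(Y\in\cdot\mid \mathsf F(X))\big).$$

The encoding is a belief state exactly when $\Delta=0$. The defect measures error on the entire continuation and is not divided by its length.

Put $I_j=I(X;Y_j\mid \mathsf F(X),Y_{j+1:n})$ and $\Delta_S=\sum_{j\in S}\omega_jI_j$. Then
$$\Delta=\sum_{j=1}^nI_j,\qquad \Delta_S\le\mathcal E_S. \tag{1}$$
The identity is the chain rule. The inequality holds because the best predictor of $Y_j$ from $(\mathsf F(X),Y_{j+1:n})$ has excess loss $I_j$. Thus $\Delta_S$ is the least sparse excess loss that any backward encoder and head can reach with the given $\mathsf F$.

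**Definition 2 (Order).** A family $(P_x)$ of laws on $V^n$ has *order at most $r$* if there are real $r\times r$ matrices $(A_a)_{a\in V}$, row vectors $b_x$ and a column vector $c$ such that
$$P_x(y)=b_xA_yc\quad\text{and}\quad Mc=c,\qquad\text{where }A_y=A_{y_1}\cdots A_{y_n},\quad M=\sum_aA_a .$$
It is *hidden Markov with $r$ states* if, in addition, all entries are nonnegative and $c$ is the all-ones vector. A source has either property if its family of continuation laws does.

The map $x\mapsto b_x$ is arbitrary, so the prefix may be a prompt of any complexity. Every source has finite order: take the hidden state to be the list of tokens still to be emitted. We assume $r\ge2$ throughout.

### 3.1 Belief State Discovery

**Theorem 1.** *Suppose the source has order at most $r$, and $e_j=0$ at every offset with $\ell_j\le r-1$. Then $\mathsf F(X)$ is a belief state.*

This uses at most $2r-2$ pairs per prefix. When $2r-2\ge n$ the hypothesis covers all offsets, and we recover Theorem 2 of Hu et al.

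*Proof.* Let $x,x'$ be supported prefixes with $\mathsf F(x)=\mathsf F(x')$. It suffices to show that $P_x=P_{x'}$. The head gives the same outputs for both prefixes, so the following step is valid:

> If $e_j=0$ and $Y_{j+1:n}$ has the same law under $P_x$ and $P_{x'}$, then so does $Y_{j:n}$.

If $n\le2r-2$, apply this step at $j=n,\dots,1$ to finish. Otherwise, apply it at the last $r-1$ offsets. With $z=b_x-b_{x'}$, this gives
$$zM^{n-r+1}A_wc=0\qquad\text{for all }w\in V^{r-1}. \tag{2}$$

Let $W_k=\mathrm{span}\{A_wc:w\in V^k\}$. These spaces increase with $k$ because $Mc=c$. Since $W_{k+1}=\sum_aA_aW_k$, the chain is constant after its first repetition. It starts in dimension one, so $W=W_{r-1}$ contains every $A_wc$ and satisfies $MW\subseteq W$.

The spaces $M^kW$ decrease with $k$, and this chain is also constant after its first repetition. They all contain $c\neq0$, so they are equal for all $k\ge r-1$. By (2), $z$ annihilates $M^{n-r+1}W=M^{r-1}W$. Hence $Y_{r:n}$ has the same law under $P_x$ and $P_{x'}$. Applying the step at $j=r-1,\dots,1$ completes the proof. ∎

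### 3.2 Belief State Discovery Without an Ideal Model

The preceding argument gives no control when the losses are merely small. Information can be nearly invisible at both ends of the continuation and still matter in the middle. The random schedule handles this.

Fix $\alpha,\eta,\beta\in(0,\tfrac12]$ and put $L=\log\frac{rn}{\alpha\eta\beta}$. We write $C$ for sufficiently large absolute constants. Let $S$ be the random schedule of rate
$$m\ \ge\ \frac{C\,r^7L^3}{\eta^2\sqrt\alpha}. \tag{3}$$

**Theorem 2.** *Suppose the source has order at most $r$. With probability at least $1-\beta$, we have $|S|\le4m(1+\log n)$ and $\sum_{j\in S}\omega_j\le2n$, and*
$$|\Delta_S-\Delta|\le\eta\Delta+\alpha\qquad\text{for all encoders }\mathsf F\text{ simultaneously}. \tag{4}$$
*In particular, every BST then satisfies $\Delta\le(\mathcal E_S+\alpha)/(1-\eta)$.*

*If $m\ge Cr^8|V|L^2(L+\log|V|)/(\eta^2\sqrt\alpha)$, then with probability at least $1-\beta$ one draw has these properties for all hidden Markov sources with $r$ states at once.*

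The proof is in Appendices A.2 and A.3. A union bound over cuts shows that $T\,\mathrm{polylog}\,T$ pairs suffice for the whole sequence when $r,\alpha,\eta$ are fixed.

Because (4) holds for all encoders at once, the model may be trained after $S$ is drawn. The bound also applies to classes of encoders too small to hold a belief state. If $\Delta^*$ is the least defect in a class, a minimizer of $\Delta_S$ over that class has defect at most $((1+\eta)\Delta^*+2\alpha)/(1-\eta)$.

We next remove the assumption on the source. Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, and let
$$\varepsilon_r=\inf\ \mathbb E\,\mathrm{KL}(P_X\|P_X^\circ),$$
where the infimum is over families $(P^\circ_x)$ of order at most $r$.

**Theorem 3.** *Let the source be arbitrary, and take $\eta=\frac12$ in (3). With probability at least $1-2\beta$, every BST satisfies*
$$\mathbb E\,H^2\big(P_X,\ \Pr(Y\in\cdot\mid\mathsf F(X))\big)\ \le\ C\Big(\mathcal E_S+\alpha+\frac{r^2L}{\beta}\,\varepsilon_r\Big).$$

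The proof is in Appendix A.4. The factor multiplying $\varepsilon_r$ is only logarithmic in $n$, although the weights sum to about $n$.

### 3.3 Sparser Schedules Do Not Guarantee Belief States

First, every offset in Theorem 1 is needed.

**Theorem 4.** *Let $\ell_j\le r-1$. There are a hidden Markov source with at most $r$ states and a BST such that $e_k=0$ for all $k\ne j$, yet $\Delta=\log2$.*

Thus an ideal Prev head on $S$ guarantees a belief state for all sources of order at most $r$ **if and only if** $S\supseteq\{j:\ell_j\le r-1\}$. The proof is in Appendix A.5. It also shows that an ideal Next head could make at most two of these offsets unnecessary.

Next, we consider the accuracy. By (1), excess loss $\alpha/n$ at *every* offset gives $\Delta\le\alpha$. By Theorem 2 with $\eta=\frac12$, the same tolerance on $S$ alone gives $\Delta\le6\alpha$.

**Theorem 5.** *Let $N$ be the product of the first $k$ primes. Let $n\ge N$, $\Gamma\ge1$ and $\alpha=1/\big(k(96\Gamma N)^2\big)$. For any random set $S$ with $\mathbb E|S|\le N/2$, there are a hidden Markov source with $O(\log^2N)$ states and a BST with $\Delta\ge\Gamma\alpha$ such that, with probability at least $\frac12$, we have $e_j\le\alpha/n$ for all $j\in S$.*

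The proof is in Appendix A.6. Take $\Gamma=7$ and $n=N^2$, and let $k\to\infty$. Then $N=\alpha^{-1/2+o(1)}$, while $r$ and $\log n$ are $\alpha^{-o(1)}$. So no schedule of size $\mathrm{poly}(r,\log(n/\alpha))\,\alpha^{-\theta}$ with $\theta<\frac12$ achieves the conclusions of Theorem 2.

Finally, the schedule must grow with the horizon, unlike the one for ideal models.

**Theorem 6.** *Suppose that, for each two-state hidden Markov source, a random schedule satisfies (4) with $\eta=\frac12$ and $\alpha=\frac1{100}$ with probability at least $\frac34$. Then $\mathbb E|S|=\Omega(\log n)$ as $n\to\infty$.*

The proof is in Appendix A.7.

## 4 Other related work

Two later methods avoid the quadratic objective by changing it. Teoh et al. (2025) add a latent dynamics model and obtain belief states from linearly many terms. Their theorem assumes that this model reproduces the encoder's transitions exactly and that next-token prediction is exact. We impose no recurrence on the encoder and allow nonzero error.

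Ahn et al. (2025) jointly predict a window of $k$ future tokens and obtain a short-horizon belief state. For exact prediction on a source of order $r$, a window of $r-1$ tokens already determines the whole future, by the classical stabilization of the spaces $W_k$ (Paz, 1971; see Wieczyński, 2026, for recent refinements). We use that classical argument in Theorem 1.

Short windows do not give the guarantee of Theorem 2. Suppose that after one prefix a single 1 appears following two geometric waits of mean $n$, and after another equally likely prefix it never appears. A constant encoder has total excess loss $O(k^2/n^2)$ on the window. This is $o(1/n)$ per token when $k=o(n)$, although the defect stays bounded away from zero.

Definition 2 is the observable operator form of Jaeger (2000). Sharan et al. (2018) use the information chain rule to bound the time-averaged error of short-memory predictors without mixing. Our analysis needs a bound at each individual offset. Cai and Shi (2026) study when masked prediction losses control the error in a joint distribution.

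Several tools come from elsewhere. The profile $1/\ell_j$, and the device of finding one good position in a window and then sliding the window, come from inequalities for shift-invariant spaces and exponential sums (Borwein and Erdélyi, 2006). Avron et al. (2019) and Erdélyi et al. (2020) use such inequalities for sampling. Passing from a pointwise bound to a small weighted sample is sensitivity sampling (Langberg and Schulman, 2010). Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008), which Liu and Moitra (2024) apply to low-rank language models. Our volume potential is modelled on the barriers of Nesterov and Nemirovskii (1994). To our knowledge, the resulting bound on conditional divergences (Lemma 2) is new.

## 5 Conclusion

For a source of order $r$, the belief state guarantee rests on at most $2r-2$ pairs per prefix. At any fixed order and accuracy, polylogarithmically many pairs make the guarantee stable under prediction error and under departures from order $r$.

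These results concern population losses and the information held by the encoder. They do not address optimization or the cost of attention. They also do not make the sampler in Definition 1 efficient, since the Prev head is untrained outside $S$. The powers of $r$ and $L$ in (3) have not been optimized, and finding the best ones remains open.

## A Proofs of Theoretical Results

### A.1 Notation and Standard Facts

For a function $G$ on $V^\ell$ and a word $w$ of length at most $\ell$, let $G(w)$ be the sum of $G$ over the words that **end** in $w$. If $G\ge0$, $G(w)>0$ and $|w|<\ell$, the law of the preceding token is $G(a\mid w)=G(aw)/G(w)$. We abbreviate
$$H_w^2(G,G')=H^2\big(G(\cdot\mid w),G'(\cdot\mid w)\big).$$
Terms of zero mass are omitted from sums. For laws $P,Q$ on $V^n$, define
$$D_j(P\|Q)=\sum_{w\in V^{n-j}}P(w)\,\mathrm{KL}\big(P(\cdot\mid w)\,\|\,Q(\cdot\mid w)\big),\qquad D_S=\sum_{j\in S}\omega_jD_j .$$
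By the chain rule, $\sum_jD_j(P\|Q)=\mathrm{KL}(P\|Q)$.

We use the following standard facts about probability laws. The distance $H$ is a metric, and $H^2$ is jointly convex and at most 2. Also $H^2\le\mathrm{KL}\le\chi^2$, and $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ by Pinsker's inequality. The quantity $\tau(p,q)=\sum(p-q)^2/(p+q)$ lies between $H^2$ and $2H^2$. Finally (Birgé and Massart, 1998),
$$p\le\Lambda q\quad\Longrightarrow\quad \mathrm{KL}(p\|q)\le(2+\log\Lambda)H^2(p,q). \tag{5}$$

Let $G,G'\ge0$ with $G(w)>0$. The law $(G+G')(\cdot\mid w)$ is a mixture of $G(\cdot\mid w)$ and $G'(\cdot\mid w)$, so convexity gives
$$(G+G')(w)\,H_w^2(G,G+G')\le G'(w)\,H_w^2(G,G'). \tag{6}$$
The right side is read as zero when $G'(w)=0$.

We will choose maximum-volume bases several times. In a compact spanning set, choose a basis whose determinant has the largest absolute value. By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis.

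### A.2 No Interior Offset Carries Much Divergence

The first lemma says that, along a random word read backwards, the members of a low-dimensional family have bounded total disagreement. This remains true if the worst pair is chosen anew at every step.

**Lemma 1.** *Let $R$ be a law on $V^\ell$ and let $\kappa\in(0,1]$. Let $\mathcal K$ be a nonempty compact set of functions on $V^\ell$ whose span has dimension at most $d$, with $\kappa R\le U\le R$ for all $U\in\mathcal K$. Put $\delta(w)=\sup_{U,U'\in\mathcal K}H_w^2(U,U')$. Then, for every word $w_0$,*
$$\sum_{\substack{w\text{ ends in }w_0\\|w|<\ell}}R(w)\,\delta(w)\le24d^2\log(1/\kappa)\,R(w_0).$$

*Proof.* We may assume the dimension is exactly $d$. Fix a determinant on the span. For $R(w)>0$, define
$$\Phi(w)=\log\max_{U_1,\dots,U_d\in\mathcal K}\ |\det(U_1,\dots,U_d)|\prod_{k=1}^d\frac{R(w)}{U_k(w)} .$$
Each ratio lies in $[1,1/\kappa]$. Hence all values of $\Phi$ lie in one interval of length $d\log(1/\kappa)$.

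Fix $w$ with $|w|<\ell$, and let $U_1,\dots,U_d$ attain the maximum at $w$. Using the same tuple at $aw$ gives
$$\Phi(aw)\ge\Phi(w)+\sum_k\log\frac{R(a\mid w)}{U_k(a\mid w)} .$$
Averaging over $a$ and using $\mathrm{KL}\ge H^2$, we get
$$\sum_aR(a\mid w)\Phi(aw)-\Phi(w)\ \ge\ \sum_kH_w^2(U_k,R). \tag{7}$$

The functions $U_k/U_k(w)$ form a maximum-volume basis of $\{U/U(w):U\in\mathcal K\}$. So each $U\in\mathcal K$ satisfies $U/U(w)=\sum_k\lambda_kU_k/U_k(w)$ with $|\lambda_k|\le1$. Evaluating at $w$ gives $\sum_k\lambda_k=1$. Evaluating at $aw$ then gives
$$\frac{U(a\mid w)}{R(a\mid w)}-1=\sum_k\lambda_k\Big(\frac{U_k(a\mid w)}{R(a\mid w)}-1\Big). \tag{8}$$

Let $f(u)=\min(u^2,|u|)$. For $u\ge-1$, the identity $(\sqrt{1+u}-1)^2=u^2/(1+\sqrt{1+u})^2$ shows that
$$f(u)/6\le(\sqrt{1+u}-1)^2\le f(u).$$
The function $\sqrt f$ is even, vanishes at zero, and is increasing and concave on $[0,\infty)$. It is therefore subadditive, and Cauchy–Schwarz gives $f(\sum_k\lambda_ku_k)\le d\sum_kf(u_k)$. Apply this to (8) and average under $R(\cdot\mid w)$:
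$$H_w^2(U,R)\le6d\sum_kH_w^2(U_k,R).$$

By the triangle inequality, $\delta(w)$ is at most $24d$ times the left side of (7). Multiply by $R(w)$ and sum over the words in the statement. The sum telescopes to
$$24d\sum_{y\in V^\ell\text{ ending in }w_0}R(y)\big(\Phi(y)-\Phi(w_0)\big)\le24d^2\log(1/\kappa)\,R(w_0).\qquad∎$$

The next lemma turns this bound on a sum into a bound at every offset. It uses the fact that the same matrices act at all positions.

**Lemma 2.** *Let $\{P,Q\}$ be a family of order at most $r$ with $P\le\Lambda Q$ and $Q\le\Lambda P$. For every offset $j$ and every $\kappa\in(0,1]$,*
$$D_j(P\|Q)\le(2+2\log\Lambda)\left(\frac{1920\,r^6\log(3r^2/\kappa)}{\ell_j}\,\|P-Q\|_1+32\Lambda\kappa\right).$$

*Proof.* Put $\ell=\ell_j$ and $d=r^2$.

**A good position in a window.** Let $\mathcal L$ be the space of functions on $V^\ell$ spanned by the entries of the matrix function $v\mapsto A_v$. It is nonzero and has dimension at most $d$. Choose a maximum-volume basis of its $\ell^1$ unit sphere, and let $R$ be the average of the absolute values of the basis functions. Then $R$ is a law, and
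$$|G|\le d\,\|G\|_1R\qquad\text{for all }G\in\mathcal L. \tag{9}$$
Let
$$\mathcal K=\Big\{U\in\mathcal L+\mathbb RR:\ \frac{\kappa}{3d}R\le U\le R\Big\}.$$
Its span has dimension at most $2d$. By Lemma 1 with the empty word, there is an $i\in\{0,\dots,\ell-1\}$ such that
$$\sum_{|w|=i}R(w)\delta(w)\le\frac{96d^2\log(3d/\kappa)}{\ell}. \tag{10}$$

**The position is good for all pairs.** Let $G_1,G_2\in\mathcal L$ be nonnegative with $G_1\le\Lambda G_2$. Put $s=\|G_1\|_1+\|G_2\|_1$ and $z=\|G_1-G_2\|_1$. Define
$$G_1^+=G_1+\kappa sR,\qquad G_2^+=G_2+\kappa sR,$$
$$U=G_1^++2dzR=G_2^++(2dzR+G_1-G_2).$$
By (9), $G_1^+$ and $G_2^+$ lie between $\kappa sR$ and $2dsR$. Likewise, $2dzR+G_1-G_2$ lies between $dzR$ and $3dzR$. These three functions and $2dzR$ are therefore nonnegative multiples of members of $\mathcal K$.

Suppose $|w|=i$ and $G_1(w)>0$. We have $G_1(w)\le G_1^+(w)\le U(w)$ and $G_1(w)\le\Lambda G_2^+(w)$. Four applications of (6) give
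$$\begin{aligned}
G_1(w)H_w^2(G_1,G_1^+)&\le2\kappa sR(w), &\qquad G_1(w)H_w^2(G_1^+,U)&\le2dzR(w)\delta(w),\\
G_1(w)H_w^2(G_2,G_2^+)&\le2\Lambda\kappa sR(w), & G_1(w)H_w^2(G_2^+,U)&\le3dzR(w)\delta(w).
\end{aligned}$$
By the triangle inequality, $H_w^2(G_1,G_2)$ is at most four times the sum of these four squared distances. Together with (10) and $\Lambda\ge1$, this yields
$$\sum_{|w|=i}G_1(w)H_w^2(G_1,G_2)\le\frac{1920d^3\log(3d/\kappa)}{\ell}\,z+16\Lambda\kappa s. \tag{11}$$

**Sliding the window.** Place the window at positions $j+i-\ell+1,\dots,j+i$. It lies within $\{1,\dots,n\}$ because $\ell=\ell_j$. For $y\in V^{n-j-i}$ and $v\in V^\ell$, let $G_1^y(v)$ be the probability under $P$ that the window equals $v$ and the tokens after it equal $y$. If $b$ is the row vector of $P$, then
$$G_1^y(v)=bM^{j+i-\ell}A_vA_yc,$$
so $G_1^y\in\mathcal L$. Define $G_2^y$ from $Q$ in the same way. Then $G_1^y\le\Lambda G_2^y$.

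For $|w|=i$, we have $G_1^y(w)=P(wy)$ and $G_1^y(\cdot\mid w)=P(\cdot\mid wy)$, and likewise for $Q$. Sum (11) over $y$. The values of $z$ sum to at most $\|P-Q\|_1$, and the values of $s$ sum to 2. Finally, $P(\cdot\mid wy)\le\Lambda^2Q(\cdot\mid wy)$, so (5) gives the claim. ∎

### A.3 Proof of Theorem 2

Set
$$\xi=\frac{\alpha}{12n^2},\qquad\gamma=\Big(\frac{\beta\xi}{3r}\Big)^3,\qquad\Lambda=\frac r\gamma .$$
Then $\log\Lambda=O(L)$. Every weight is at most $n$, so the following holds for any draw of $S$:

> (∗) If each of $v_1,\dots,v_n$ changes by at most $\xi$, then $\big|\sum_{j\in S}\omega_jv_j-\sum_jv_j\big|-\eta\sum_jv_j$ changes by at most $3n^2\xi=\alpha/4$.

**Smoothing.** Given a family $(P_x)$ of order at most $r$, let $R_0$ be the average of a maximum-volume basis chosen from it. Then $P_x\le rR_0$ for all $x$. Define
$$\tilde P_x=(1-\gamma)P_x+\gamma R_0,$$
and let $\mathcal P$ be the convex hull of these laws. The family $\mathcal P$ has order at most $r$. Its members lie between $\gamma R_0$ and $rR_0$, so $P\le\Lambda Q$ for all $P,Q\in\mathcal P$.

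**Lemma 3.** *With probability at least $1-\beta/2$, all $P,Q\in\mathcal P$ satisfy*
$$|D_S(P\|Q)-\mathrm{KL}(P\|Q)|\le\eta\,\mathrm{KL}(P\|Q)+3\alpha/4 .$$

*Proof.* First fix one pair, and put $D=\mathrm{KL}(P\|Q)$. Lemma 2 with $\kappa=\sqrt\alpha/(\Lambda n)$, together with Pinsker's inequality, gives
$$D_j\le K\sqrt{D+\alpha}\,/\,\ell_j,\qquad K=O(r^6L^2).$$
The sum $D_S$ has mean $D$. Its terms with $\pi_j=1$ are deterministic. The others are independent and lie in $[0,b]$, where $b=K\sqrt{D+\alpha}/m$. Their total variance is at most $bD$. Bernstein's inequality gives
$$\Pr\big(|D_S-D|>\eta(D+\alpha)\big)\le2\exp\Big(-\frac{\eta^2(D+\alpha)}{3b}\Big)\le2\exp\Big(-\frac{\eta^2m\sqrt\alpha}{3K}\Big). \tag{12}$$

We now pass to all pairs. On the convex cone $\{u\le\Lambda v,\ v\le\Lambda u\}$, both partial derivatives of $u\log(u/v)$ are at most $\Lambda$ in absolute value. Moreover, $D_j$ is the divergence between the laws of $Y_{j:n}$ minus the divergence between the laws of $Y_{j+1:n}$. Marginalization preserves the ratio bounds and contracts $\ell^1$ distances. Thus any two pairs satisfying the ratio bounds obey
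$$|D_j(P\|Q)-D_j(P'\|Q')|\le2\Lambda\big(\|P-P'\|_1+\|Q-Q'\|_1\big). \tag{13}$$

Put $\zeta=\xi/(4\Lambda)$. The set $\mathcal P$ lies in the $\ell^1$ unit ball of a space of dimension at most $r$. It therefore contains a $\zeta$-net of size at most $(3/\zeta)^r=e^{O(rL)}$. By (3), (12) and a union bound, with probability at least $1-\beta/2$ every pair from the net satisfies $|D_S-D|\le\eta D+\alpha/2$. Now (13) and (∗) give the claim for all pairs. ∎

**From pairs to encoders.** Assume the event of Lemma 3, and let $\mathsf F$ be any encoder. Let $J$ be an independent Bernoulli$(\gamma)$ variable. Let $\tilde Y$ equal $Y$ when $J=0$, and an independent draw from $R_0$ when $J=1$. Define $\tilde I_j,\tilde\Delta,\tilde\Delta_S$ with $\tilde Y$ in place of $Y$.

The law $Q_f$ of $\tilde Y$ given $\mathsf F(X)=f$ belongs to $\mathcal P$, and $\tilde I_j=\mathbb E\,D_j(\tilde P_X\|Q_{\mathsf F(X)})$. Averaging Lemma 3 over $X$ gives
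$$|\tilde\Delta_S-\tilde\Delta|\le\eta\tilde\Delta+3\alpha/4 .$$

To undo the smoothing, let $g_j=I(X;Y_{j:n}\mid\mathsf F(X))$ and define $\tilde g_j$ likewise. We have
$$g_j\le I(X;Y)\le\mathbb E\,\mathrm{KL}(P_X\|R_0)\le\log r .$$
Also $I(X;\tilde Y_{j:n},J\mid\mathsf F(X))=(1-\gamma)g_j$. Removing $J$ lowers this by at most the binary entropy $h(\gamma)\le2\sqrt\gamma$. Hence
$$0\le g_j-\tilde g_j\le\gamma\log r+2\sqrt\gamma\le\xi .$$
Since $I_j=g_j-g_{j+1}$, it follows that $|I_j-\tilde I_j|\le\xi$. Now (∗) proves (4), and (1) gives the bound in terms of $\mathcal E_S$.

**Size and total weight.** Since $\mathbb E|S|\le2m(1+\log n)$, Chernoff's inequality shows that the size bound fails with probability at most $e^{-m/3}$. The total weight has mean $n$, and its random terms lie in $[0,n/m]$. By Bernstein's inequality, it exceeds $2n$ with probability at most $e^{-m/3}$. By (3), these two probabilities sum to at most $\beta/2$.

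**All hidden Markov sources at once.** Consider all pairs $(P,Q)$ that satisfy the ratio bounds and are generated by a common $r$-state hidden Markov model from two initial distributions. This set contains $\mathcal P\times\mathcal P$ for every source in question.

Such a pair is specified by $r^2|V|+2r$ numbers in $[0,1]$. If two specifications differ by at most $\sigma$ in each entry, their laws differ by at most $r\sigma+nr|V|\sigma$ in $\ell^1$. This follows by replacing the initial distribution and then one transition at a time.

Partition the parameter cube into cells of side $\zeta/(2nr|V|)$, and choose one admissible pair from each cell that contains one. The resulting net has logarithmic size $O(r^2|V|(L+\log|V|))$. Inequalities (12) and (13) apply to these pairs. With the larger rate $m$, the union bound in Lemma 3 therefore covers all the sources together. ∎

### A.4 Proof of Theorem 3

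Choose a family $(P_x^\circ)$ of order at most $r$ that attains $\varepsilon_r$ to within $\gamma$. Apply the smoothing of Appendix A.3 **to this family**, obtaining $(\tilde P_x)$ and $\mathcal P$. Since $\tilde P_x\ge(1-\gamma)P_x^\circ$,
$$\varepsilon:=\mathbb E\,\mathrm{KL}(P_X\|\tilde P_X)\le\varepsilon_r+3\gamma .$$
Assume the event of Lemma 3 for $\mathcal P$.

**A symmetric form of Lemma 3.** For $P,Q\in\mathcal P$, define
$$\psi_j(P,Q)=\sum_{w\in V^{n-j}}\min\big(P(w),Q(w)\big)H_w^2(P,Q).$$
We claim that
$$H^2(P,Q)\le108\sum_{j\in S}\omega_j\psi_j(P,Q)+36\alpha. \tag{14}$$

Let $P'=(2P+Q)/3$ and $Q'=(P+2Q)/3$, which both belong to $\mathcal P$. Fix $w$, and write $\mu=P(w)$, $\nu=Q(w)$, $p=P(\cdot\mid w)$ and $q=Q(\cdot\mid w)$. Then
$$P'(\cdot\mid w)-Q'(\cdot\mid w)=\frac{3\mu\nu\,(p-q)}{(2\mu+\nu)(\mu+2\nu)},\qquad Q'(\cdot\mid w)\ge\frac{\min(\mu,\nu)}{\mu+2\nu}\,(p+q).$$
Using $\mathrm{KL}\le\chi^2$, the contribution of $w$ to $D_j(P'\|Q')$ is at most
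$$\frac{3\mu^2\nu^2\,\tau(p,q)}{(2\mu+\nu)(\mu+2\nu)\min(\mu,\nu)}\le3\min(\mu,\nu)H^2(p,q).$$
Thus $D_j(P'\|Q')\le3\psi_j(P,Q)$. On the other hand,
$$\mathrm{KL}(P'\|Q')\ge\tfrac12\tau(P',Q')=\tfrac1{18}\tau(P,Q)\ge\tfrac1{18}H^2(P,Q).$$
Lemma 3 with $\eta=\frac12$ gives $\mathrm{KL}(P'\|Q')\le2D_S(P'\|Q')+2\alpha$. This proves (14).

**The cost of approximating the source.** Let $\delta(w)=\sup_{P,Q\in\mathcal P}H_w^2(P,Q)$. Call a word $w$ of length less than $n$ *bad for $x$* if $\tilde P_x(w)>2P_x(w)$. Define
$$u_j(x)=\sum_{w\in V^{n-j}}P_x(w)H_w^2(P_x,\tilde P_x)+\sum_{\substack{w\in V^{n-j}\\ \text{bad for }x}}\tilde P_x(w)\delta(w).$$
By the chain rule, the first terms sum over $j$ to at most $\mathrm{KL}(P_x\|\tilde P_x)$.

For the second terms, consider the bad words $w_0$ that have no bad proper suffix. Every bad word ends in exactly one of them, and the events "$Y$ ends in $w_0$" are disjoint. Their union $Z$ satisfies $\tilde P_x(Z)\ge2P_x(Z)$. Hence
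$$\mathrm{KL}(P_x\|\tilde P_x)\ge H^2(P_x,\tilde P_x)\ge\Big(\sqrt{\tilde P_x(Z)}-\sqrt{P_x(Z)}\Big)^2\ge\tilde P_x(Z)/12 .$$
Apply Lemma 1 at each $w_0$, with $R=\tilde P_x$, $\mathcal K=\Lambda^{-1}\mathcal P$, $d=r$ and $\kappa=\Lambda^{-2}$. The second terms then sum over $j$ to at most $48r^2(\log\Lambda)\tilde P_x(Z)$. Altogether,
$$\sum_j\mathbb E\,u_j(X)\le(1+576r^2\log\Lambda)\,\varepsilon .$$

These quantities do not depend on the BST or on $S$. By Markov's inequality, with probability at least $1-\beta$,
$$\mathcal U:=\sum_{j\in S}\omega_j\,\mathbb E\,u_j(X)=O(r^2L\varepsilon/\beta). \tag{15}$$

**Comparing prefixes with the same encoding.** Take any BST, and let $e_j(x)$ be its excess loss at offset $j$ given $X=x$. We claim that, whenever $\mathsf F(x)=\mathsf F(x')$,
$$\psi_j(\tilde P_x,\tilde P_{x'})\le8\big(e_j(x)+u_j(x)+e_j(x')+u_j(x')\big). \tag{16}$$
Words that are bad for $x$ or for $x'$ are covered by the second terms of $u_j(x)$ and $u_j(x')$. For any other word,
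$$\min\big(\tilde P_x(w),\tilde P_{x'}(w)\big)\le2\min\big(P_x(w),P_{x'}(w)\big).$$
If such a word has positive mass, apply the triangle inequality along the four-step path
$$\tilde P_x(\cdot\mid w),\quad P_x(\cdot\mid w),\quad\mathsf T_p(\cdot\mid\mathsf F(x),\mathsf B(w)),\quad P_{x'}(\cdot\mid w),\quad\tilde P_{x'}(\cdot\mid w).$$
The outer steps are covered by the first terms of $u_j(x)$ and $u_j(x')$. The inner steps are covered by $e_j(x)$ and $e_j(x')$, since $H^2\le\mathrm{KL}$. This proves (16).

Let $X'$ be a conditionally independent copy of $X$ given $\mathsf F(X)$. Convexity and the triangle inequality give
$$\mathbb E\,H^2\big(P_X,\Pr(Y\in\cdot\mid\mathsf F(X))\big)\le\mathbb E\,H^2(P_X,P_{X'})\le6\varepsilon+3\,\mathbb E\,H^2(\tilde P_X,\tilde P_{X'}).$$
By (14) and (16), the right side is $O(\varepsilon+\mathcal E_S+\mathcal U+\alpha)$. Finally, $L\le2rn/(\alpha\beta)$ implies $r^2L\gamma/\beta\le\alpha$. Substituting (15) and $\varepsilon\le\varepsilon_r+3\gamma$ proves the theorem. ∎

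### A.5 Proof of Theorem 4

In this and the next two proofs, the continuation uses tokens 0 and 1. There are two equally likely prefixes, and $\mathsf F$ gives them the same encoding. The backward encoder is the identity. The *silent state* is an absorbing hidden state that emits 0.

Suppose first that $j\le r-1$. After the first prefix, a chain of $j$ states emits $j-1$ zeros and then a 1, and enters the silent state. The second prefix starts in the silent state. This uses $j+1\le r$ states. At every offset $k\ne j$ the token is 0, so the head can be ideal.

Suppose next that $q=n+1-j\le r-1$. After the first prefix, a cycle of $q$ states emits 1 exactly at the positions congruent to $j$ modulo $q$. The second prefix starts in the silent state. For $k>j$ the token is 0, because $j+q>n$. For $k<j$ the suffix contains $Y_j$, which identifies the prefix and hence determines $Y_k$. Again the head can be ideal at every $k\neq j$.

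In both cases $Y_j$ identifies the prefix, so $\Delta=\log2$. ∎

If $j\ge2$, the first construction has $Y_1=0$ surely. If also $q\le r-2$, one extra start state gives the second construction the same property. The Next head can then be ideal for every suffix. So only the offsets $1$ and $n-r+2$ could be made unnecessary by an ideal Next head.

### A.6 Proof of Theorem 5

Some residue class $\rho$ modulo $N$ contains at most $\frac12$ an element of $S$ in expectation. So $S$ misses this class with probability at least $\frac12$.

Let $p_1,\dots,p_k$ be the primes, and put $\lambda=1/(2n)$ and $\epsilon=1/(384\Gamma kN)$. We define $k+1$ components. Each emits zeros until it *fires*, when it emits a single 1 and enters the silent state.

- Component 0 fires with probability $\lambda$ at each position.
- Component $i\ge1$ fires with probability $\lambda$ at each position $j\not\equiv\rho\pmod{p_i}$, and never at the other positions.

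This needs $2+\sum_ip_i$ states. That number is $O(\log^2N)$, since $p_k=O(\log N)$ by Chebyshev's estimate. Each component emits only zeros with probability at least $\frac12$.

Let $U$ be the uniform mixture of components $1,\dots,k$, and let $G$ be the law of component 0. The two prefixes have continuation laws $U$ and $P=(1-\epsilon)U+\epsilon G$. The head predicts 0 if the suffix contains a 1, which is always correct. Otherwise it uses the conditional law under $U$.

**The losses outside the class are small.** Fix $j\not\equiv\rho\pmod N$. Let $a,g,a'$ be the probabilities of $Y_j=1$ given an all-zero suffix under $U,G,P$, respectively. Then $a,g\le2\lambda\le\frac12$. At least one component $i\ge1$ can fire at $j$, so $a\ge\lambda/(2k)$. Also, $a'$ is a mixture of $a$ and $g$ with weight at most $2\epsilon$ on $g$, so $|a'-a|\le4\epsilon\lambda$. Therefore
$$e_j\le\frac12\cdot\frac{(a'-a)^2}{a(1-a)}\le32k\epsilon^2\lambda=\frac\alpha n .$$

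**The defect is large.** We have
$$\Delta=\frac12\sum_y\left[U(y)\log\frac{2U(y)}{U(y)+P(y)}+P(y)\log\frac{2P(y)}{U(y)+P(y)}\right],$$
and each bracket is nonnegative by the log-sum inequality. There are at least $n/(2N)$ words whose single 1 lies in the class $\rho$. Each has $U(y)=0$ and $P(y)\ge\epsilon\lambda/2$. Hence
$$\Delta\ge\frac n{2N}\cdot\frac{\epsilon\lambda}4\log2\ge\frac{\epsilon}{24N}=\Gamma\alpha.\qquad∎$$

### A.7 Proof of Theorem 6

For $2\le s\le n$, consider the following two-state source. The active state fires with probability $1/s$ at each step. The first prefix starts in the active or the silent state with equal probability, and the second prefix starts in the silent state. Write $q_j(s)=s^{-1}(1-1/s)^{j-1}$.

Only the all-zero suffix contributes to $I_j$, and it has probability at least $\frac34$. Given this suffix, the first prefix has posterior probability $\theta\in[\frac13,\frac12]$. Given also the first prefix, $Y_j=1$ has probability $a\in[q_j(s)/2,\,q_j(s)]$. The conditional information is
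$$h(\theta a)-\theta h(a)=\theta a\log(1/\theta)+\big(\varphi(\theta a)-\theta\varphi(a)\big),\qquad\varphi(u)=-(1-u)\log(1-u).$$
The last difference lies in $[0,\theta a]$, because $\varphi$ is concave and $0\le\varphi(u)\le u$. It follows that
$$q_j(s)/12\le I_j\le q_j(s),\qquad 1/20\le\Delta\le\log2 .$$
So whenever (4) holds for this source,
$$G(s):=\sum_{j\in S}\omega_jq_j(s)\in[1/100,\ 24].$$

Let $K=10^4$ and $2K\le s\le n/2$. With probability at least $\frac14$, this bound holds at all three scales $s/K$, $s$ and $2s$. For $j\le s/K$, we have $q_j(s)\le(4/K)\,q_j(s/K)$. For $j\ge Ks$, we have $q_j(s)\le2e^{-K/4}q_j(2s)$. If $S$ missed the interval $(s/K,Ks)$ on this event, we would get
$$G(s)\le24\big(4/K+2e^{-K/4}\big)<1/100,$$
a contradiction.

Thus $S$ meets each such interval with probability at least $\frac14$. There are $\Omega(\log n)$ disjoint intervals of this form, so $\mathbb E|S|=\Omega(\log n)$. ∎
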